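# Increasing convex comparison, up to a shift, for separately convex functions

Claude

*Autonomous unpublished manuscript*

Let $Z$ be a separately convex function of $n$ independent centered random variables, whose increments in each coordinate are stochastically bounded on both sides. Marchina (*Bernoulli* **24** (2018) 2906–2933) compared $Z-\mathbb E[Z]$ with an explicit sum $S$ of independent symmetric variables, for square integrable bounds and the test functions $(x-t)_+^2$. We prove that $Z-\mathbb E[Z]$ is dominated by $S+\kappa$ for all nondecreasing convex test functions, as soon as the bounds are integrable. The shift $\kappa$ is deterministic and explicit. For identically distributed bounds, it is bounded in $n$ under a second moment and is $o(\sqrt n)$ under a first moment. This determines the largest possible conditional value at risk of $Z-\mathbb E[Z]$ within $\kappa$, at all levels simultaneously. Already for increments bounded by one, the shift cannot tend to zero, and no bounded shift suffices for the test functions $(x-t)_+^\alpha$ with $0<\alpha<1$.

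*Keywords:* concentration inequalities; conditional value at risk; increasing convex order; martingale method; unimodality

## 1. Introduction

Consider independent centered random variables $X_1,\dots,X_n$ in a separable Banach space $E$, and a Borel function $F:E^n\to\mathbb R$ which is convex in each of its arguments. Put
$$Z:=F(X_1,\dots,X_n),\qquad Z^{(k)}:=F(X_1,\dots,X_{k-1},0,X_{k+1},\dots,X_n).$$
Convexity and centering will be used only through Jensen's inequality
$$\mathbb E[Z-Z^{(k)}\mid X_j,\ j\ne k]\ge 0. \tag{1.1}$$
Following Marchina [6], we suppose that there are nonnegative $\sigma(X_k)$-measurable random variables $T_k,W_k$ and nonnegative random variables $\xi_k$ such that
$$-T_k\le Z-Z^{(k)}\le W_k\quad\text{almost surely}, \tag{1.2}$$
$$\max\big(\mathbb E[(T_k-t)_+],\mathbb E[(W_k-t)_+]\big)\le\mathbb E[(\xi_k-t)_+]\quad\text{for all real }t. \tag{1.3}$$
Write $Q_X(u):=\inf\{x:\mathbb P(X>x)\le u\}$ for the tail quantile function of $X$, and set
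$$A_k:=Q_{\xi_k}(U_k/2),\qquad S:=\sum_{k=1}^n\varepsilon_kA_k.$$
Here the $\varepsilon_k$ are Rademacher variables, the $U_k$ are uniform on $[0,1]$, and all of them are independent. For $\alpha>0$, the notation $X\preceq_\alpha Y$ means that $\mathbb E[(X-t)_+^\alpha]\le\mathbb E[(Y-t)_+^\alpha]$ for all real $t$. This is the order associated with the class $\mathcal H_+^\alpha$ in [6]. The main theorem of that paper states that
$$Z-\mathbb E[Z]\preceq_2 S \tag{1.4}$$
when the bounds are square integrable.

The strictly stronger order $\preceq_1$ is the increasing convex order: it compares the expectations of all nondecreasing convex functions. The difference matters. Inequality (1.4) is empty when some $\xi_k$ has infinite variance. For identically distributed square integrable bounds, the usual estimate of the conditional value at risk derived from (1.4) is off by a multiple of $\sqrt n$ (Remark 3.2). However, (1.4) is false for every exponent below $2$.

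We show that a deterministic shift removes this obstruction. For example, if each $\xi_k$ is distributed as $a_k\xi$, with $a_k>0$ and $0<\mathbb E[\xi^2]<\infty$, then
$$Z-\mathbb E[Z]\preceq_1 S+342\,\frac{\mathbb E[\xi^2]}{\mathbb E[\xi]}\,\max_k a_k .$$
The sum $S$ is unchanged, and the correction has the order of a single summand.

As in Pinelis and Sakhanenko [11] and in [6], we start from the Doob martingale of $Z$. Its increments are stochastically bounded variables from which an unknown nonnegative conditional mean has been subtracted. When the mean is prescribed, convex majorants are known from Bentkus [1,2] and [6, Lemma 4.3]; Khribch and Chérief-Abdellatif [5] recently studied least convex majorants under tail envelopes. The difficulty here is that the mean depends on the past. We prove that, once $x_+$ is smoothed by a suitable symmetric unimodal law, recentering is harmful only to the right of the origin, where a small shift compensates for it. The smoothing comes from the summands of $S$ not yet used in the induction. Their sum need not be unimodal, so we approximate its small terms by means of a variant of Pitman's discrete Bessel walk [12].

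Other comparisons valid for all convex functions enlarge the scale of the majorant. This is the case for symmetrization (see Pinelis [8]), and for the Gaussian comparison under bounded differences in Ercan [4, Theorem 4.16], whose variance constant is $\pi/8$ rather than $1/4$. For sums of i.i.d. real variables with enough moments, Rio [13] and Dedecker, Merlevède and Rio [3] approximate the conditional value at risk by the Gaussian one, with an error that is bounded in $n$ but depends on the level. Marchina [7] bounds the conditional value at risk of suprema of empirical processes, using more structure than (1.1)–(1.3).

From now on, $\preceq$ stands for $\preceq_1$. This order is transitive, and it is preserved by mixtures and by adding an independent integrable variable to both sides. The conditional value at risk of an integrable $X$ at level $u\in(0,1]$ is
$$\tilde Q_X(u):=\frac1u\int_0^uQ_X(r)\,dr=\inf_{t\in\mathbb R}\Big\{t+\frac1u\,\mathbb E[(X-t)_+]\Big\}.$$
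We use the classical fact (see [14, Chapter 4]) that
$$X\preceq Y\quad\text{if and only if}\quad\tilde Q_X\le\tilde Q_Y\text{ on }(0,1]. \tag{1.5}$$
The letters $\varepsilon$, $U$ and $V$ denote a Rademacher variable, a uniform variable on $[0,1]$ and a uniform variable on $[-1,1]$, independent of each other and of the other variables involved.

Section 2 contains the main results, and Section 3 turns them into deviation inequalities. Section 4 presents the two comparison lemmas on which they rest. Sections 5 and 6 give applications. The proofs for Sections 2 and 4 are gathered in Section 7.

## 2. Main results

**Theorem 2.1.** *Assume (1.2) and (1.3), with $0<\mathbb E[\xi_k]<\infty$ for every $k$. Define*
$$\gamma(t):=\max_{1\le k\le n}\frac{\mathbb E[A_k\mathbb 1_{A_k>t}]}{\mathbb E[A_k]},\qquad c:=\inf\{t\ge0:\gamma(t)\le1/2\},\qquad\kappa:=171\int_0^{c\sqrt n}\gamma(t)\,dt.$$
*Then $Z$ is integrable and, for every nondecreasing convex function $\varphi$,*
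$$\mathbb E[\varphi(Z-\mathbb E[Z])]\le\mathbb E[\varphi(S+\kappa)]. \tag{2.1}$$

The shift is always finite. The next statement gives its size.

**Corollary 2.2.** *In Theorem 2.1, the following bounds hold.*

*(i) If $\xi_k\le b$ for every $k$, then $\kappa\le171\,b$.*

*(ii) If $\xi_k$ is distributed as $a_k\xi$, with $a_k>0$ and $\xi\in\mathbb L^2$, then $\kappa\le342\,(\max_ka_k)\,\mathbb E[\xi^2]/\mathbb E[\xi]$.*

*(iii) Let $p>1$ and $\rho:=\max_k(\mathbb E[\xi_k^p]/\mathbb E[\xi_k])^{1/(p-1)}$. For a constant $C_p$ depending only on $p$,*
$$\kappa\le C_p\,\rho\times\begin{cases}1&\text{if }p>2,\\ \log(n+1)&\text{if }p=2,\\ n^{1-p/2}&\text{if }1<p<2.\end{cases}$$

*(iv) If all the $\xi_k$ have one fixed integrable law, then $\kappa=o(\sqrt n)$.*

We now describe the sense in which (2.1) is optimal.

**Proposition 2.3.** *(i) For any integrable $\xi_1,\dots,\xi_n$, there is a $Z$ satisfying (1.2)–(1.3) such that $Z-\mathbb E[Z]=S$.*

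*In (ii)–(iv), let $\xi_k=1$ for all $k$. Let $s_n(\alpha)$ be the infimum of the reals $s\geq0$ such that $Z-\mathbb E[Z]\preceq_\alpha S+s$ for every $Z$ satisfying (1.2)–(1.3).*

*(ii) If $1\le\alpha<2$, then $0<s_n(\alpha)\le171$ for every $n$.*

*(iii) $s_n(1)\ge1/24$ whenever $n$ is a multiple of $3$.*

*(iv) If $0<\alpha<1$, then $\liminf_n s_n(\alpha)/\sqrt n>0$.*

Thus $\alpha=2$ is the threshold for a comparison without shift, and $\alpha=1$ is the threshold for a comparison with a bounded shift.

**Remark 2.4.** On the smaller class $\mathcal H_+^2$, inequality (1.4) remains preferable, since it has no shift. The constant $171$ has not been optimized. We do not know whether the growth in $n$ allowed by Corollary 2.2(iii)–(iv) is necessary.

**Remark 2.5.** The proof applies to any real function $Z$ of independent variables, and to any variables $Z^{(k)}$ that are functions of $(X_j)_{j\ne k}$, provided that (1.1)–(1.3) hold.

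## 3. Deviation inequalities from the comparison in $\mathcal H_+^1$

**Corollary 3.1.** *Under the assumptions of Theorem 2.1, for all $u\in(0,1)$ and $r\ge1$,*
$$Q_{Z-\mathbb E[Z]}(u)\le\tilde Q_{Z-\mathbb E[Z]}(u)\le\tilde Q_S(u)+\kappa, \tag{3.1}$$
$$\tilde Q_{\mathbb E[Z]-Z}(u)\le\tilde Q_S(u)+\kappa(1-u)/u, \tag{3.2}$$
$$\|(Z-\mathbb E[Z])_+\|_r\le\|S_+\|_r+\kappa. \tag{3.3}$$

**Proof.** Inequality (3.1) follows from (1.5). Every centered $X$ satisfies $u\tilde Q_{-X}(u)=(1-u)\tilde Q_X(1-u)$, so (3.1) and the symmetry of $S$ give (3.2). For (3.3), take $\varphi(x)=x_+^r$ and use Minkowski's inequality. $\square$

By Proposition 2.3(i), the supremum of $\tilde Q_{Z-\mathbb E[Z]}(u)$ under (1.2)–(1.3) therefore lies between $\tilde Q_S(u)$ and $\tilde Q_S(u)+\kappa$, however small $u$ is.

**Remark 3.2.** The counterpart of (3.1) given by (1.4) has the right-hand side
$$Q_2(S;u):=\inf_t\{t+u^{-1/2}\|(S-t)_+\|_2\}$$
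studied by Pinelis [10]. For a standard Gaussian variable $g$ and $u\in(0,1)$, this infimum is attained, and the strict Cauchy–Schwarz inequality gives $Q_2(g;u)>\tilde Q_g(u)$. Both functionals are positively homogeneous and continuous for the quadratic Wasserstein distance. Hence, if the $\xi_k$ have a fixed square integrable law, the central limit theorem shows that $Q_2(S;u)-\tilde Q_S(u)$ is of order $\sqrt n$. In (3.1), this error is replaced by a constant.

**Remark 3.3.** Suppose that $x\mapsto\mathbb P(Y\ge x)$ is log-concave. By Pinelis [9, Theorem 4], $X\preceq_\alpha Y$ implies $\mathbb P(X\ge x)\le\Gamma(\alpha+1)(e/\alpha)^\alpha\,\mathbb P(Y\ge x)$. So if the tail of $Y$ majorizes that of $S$, then
$$\mathbb P(Z-\mathbb E[Z]\ge x+\kappa)\le e\,\mathbb P(Y\ge x).$$
The factor obtained from (1.4), without shift, is $e^2/2$.

## 4. Comparison inequalities with unimodal smoothing

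**Definition 4.1.** For $h>0$, let $\mathcal N(h)$ be the class of random variables
$$N=\Theta^{(1)}V^{(1)}+\Theta^{(2)}V^{(2)}+\Theta^{(3)}V^{(3)},$$
where the six variables are independent, each $V^{(i)}$ is uniform on $[-1,1]$, and each $\Theta^{(i)}$ takes finitely many positive values and satisfies $\mathbb E[1/(2\Theta^{(i)})]\le h$.

The first lemma controls one martingale increment. Set $\omega(x):=\min(x,x^3)$ for $x\ge0$.

**Lemma 4.2.** *Let $\xi\ge0$ be integrable and $A:=Q_\xi(U/2)$. Let $Y$ be an integrable random variable such that*
$$\mathbb E[Y]\ge0,\qquad\mathbb E[(\pm Y-t)_+]\le\mathbb E[(\xi-t)_+]\quad\text{for all real }t. \tag{4.1}$$
*Let $N\in\mathcal N(h)$ be independent of $(Y,\varepsilon,A)$. Then, for every real $y$,*
$$\mathbb E[(y+Y-\mathbb E[Y]+N)_+]\le\mathbb E[(y+\varepsilon A+N)_+]+2\,\mathbb E[A]\,\mathbb E[\omega(hA)]\,\mathbb 1_{y>0}. \tag{4.2}$$
*Consequently, if $\delta\ge0$ is a bounded Borel function with $\mathbb E[\delta(A)]\ge4\,\mathbb E[A]\,\mathbb E[\omega(hA)]$, then*
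$$Y-\mathbb E[Y]+N\preceq\varepsilon A+\delta(A)+N. \tag{4.3}$$

The second lemma approximates a Rademacher sum with arbitrary bounded weights by a mixture of symmetric uniform laws. Fix $c>0$ and $a_1,\dots,a_l\in[0,c]$. Define a positive Markov chain by $\Theta_0=4c$ and, given $\Theta_{j-1}=\theta$,
$$\Theta_j=\begin{cases}\theta\pm a_j\ \text{ with probabilities }\dfrac{\theta\pm a_j}{2\theta}&\text{if }\theta>a_j,\\[2mm] \theta+a_j&\text{if }\theta\le a_j.\end{cases} \tag{4.4}$$
For equal weights, the first line is the discrete Bessel walk, whose link with uniform laws goes back to Pitman [12]. The second line is needed for unequal weights.

**Lemma 4.3.** *Let $p_j:=\mathbb P(\Theta_{j-1}\le a_j)$ and $v_j:=a_1^2+\dots+a_j^2$. Then*
$$\sum_{j=1}^lp_j\le\frac12,\qquad\mathbb E\Big[\frac1{\Theta_j}\Big]\le\frac3{\sqrt{16c^2+3v_j}}\quad(0\le j\le l), \tag{4.5}$$
*and*
$$\Theta_jV\preceq\Theta_{j-1}V+a_j\varepsilon\preceq\Theta_jV+c\,p_j\quad(1\le j\le l). \tag{4.6}$$

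## 5. Separately Lipschitz functions

Suppose in addition that $|F(x)-F(y)|\le\sum_k\|x_k-y_k\|$. Then (1.2)–(1.3) hold with $T_k=W_k=\xi_k=\|X_k\|$, so Theorem 2.1 needs no moment beyond the first.

**Example 5.1.** If $\|X_k\|\le a_k$ for positive constants $a_k$, then
$$Z-\mathbb E[Z]\preceq\sum_{k=1}^na_k\varepsilon_k+171\max_ka_k.$$

**Example 5.2.** Let $X_1',\dots,X_n'$ be independent copies of a centered vector $X$ with $0<\mathbb E[\|X\|^2]<\infty$. Let $Z=\|\sum_ka_kX_k'\|$ with $a_k>0$. Corollary 2.2(ii) gives
$$Z-\mathbb E[Z]\preceq\sum_{k=1}^na_k\varepsilon_kQ_{\|X\|}(U_k/2)+342\,\frac{\mathbb E[\|X\|^2]}{\mathbb E[\|X\|]}\max_ka_k.$$

## 6. Empirical distribution functions with heavy weights

Let $\tilde U_1,\dots,\tilde U_n$ be independent and uniform on $[0,1]$, let $0<\nu<1$, and put
$$Z:=\frac1{\sqrt n}\sup_{0<t<1}\sum_{k=1}^n\frac{\mathbb 1_{\tilde U_k\le t}-t}{(t(1-t))^\nu}.$$
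For these weights, [6, Proposition 6.2] requires $\nu<1/2$. This excludes the standardized empirical process, which corresponds to $\nu=1/2$.

**Proposition 6.1.** *Let $b(x):=(1-x)^{1-\nu}x^{-\nu}$. For every $\nu\in(0,1)$,*
$$Z-\mathbb E[Z]\preceq\frac1{\sqrt n}\sum_{k=1}^n\varepsilon_kb(U_k/2)+\kappa_n,$$
*where $\kappa_n$ is $O(n^{-1/2})$ if $\nu<1/2$, $O(n^{-1/2}\log n)$ if $\nu=1/2$, and $O(n^{-(1-\nu)/(2\nu)})$ if $\nu>1/2$.*

**Proof.** Define $Z^{(k)}$ by deleting the $k$th term of the sum. The supremum may be restricted to rational $t$ and the terms are centered, so (1.1) holds. The $k$th term lies between $-b(1-\tilde U_k)$ and $b(\tilde U_k)$. By Remark 2.5, Theorem 2.1 applies with $\xi_k=b(\tilde U_k)/\sqrt n$.

Since $b$ is decreasing, $A_k=b(U_k/2)/\sqrt n$. By homogeneity, $\kappa_n=171\,n^{-1/2}\int_0^{c\sqrt n}\gamma(t)\,dt$, where $\gamma$ and $c$ are now computed from $b(U/2)$ and do not depend on $n$. Finally, $\gamma(t)=O(t^{1-1/\nu})$ because $b(x)\le x^{-\nu}$. $\square$

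## 7. Proofs of the results of Sections 2 and 4

### 7.1. Proofs of Section 4

**Proof of Lemma 4.2.** Let $f$ and $G$ be the density and the distribution function of $N$. Put $\Phi(y):=\mathbb E[(y+N)_+]$, so that $\Phi'=G$ by symmetry.

*Step 1: regularity.* Suppose first that the $\Theta^{(i)}$ are constants $\theta_i$. Convolving a density $\phi$ with the uniform law on $[-\theta,\theta]$ gives a density with derivative $(\phi(\cdot+\theta)-\phi(\cdot-\theta))/(2\theta)$. This operation therefore preserves the property of being even and nonincreasing on $[0,\infty)$. Applying the formula twice shows that $f'$ is Lipschitz, and that $8\theta_1\theta_2\theta_3f''$ is almost everywhere a sum of two indicator functions minus two others. Also $f\le1/(2\theta_1)$.

Averaging over the independent $\Theta^{(i)}$, we find in general that $f$ is even and nonincreasing on $[0,\infty)$, that $0\le f\le h$, and that $f'$ is $2h^3$-Lipschitz. Since $0\le f(y+x)\le f(y)+f'(y)x+h^3x^2$ for all $x$, we obtain the classical inequality of Glaeser,
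$$f'(y)^2\le4h^3f(y). \tag{7.1}$$
For $r\ge0$, put $G_z(r):=\frac12(G(z+r)+G(z-r))$. Its derivative is $\frac12(f(z+r)-f(z-r))$. Hence
$$G_z\text{ is nondecreasing if }z\le0,\quad\text{and nonincreasing if }z\ge0. \tag{7.2}$$

*Step 2: reduction to one parameter.* This step is the comparison of Bentkus [2] and Marchina [6, Lemma 4.3]; we include a short proof. Write $Q:=Q_\xi$. For $q\in[1/2,1]$, consider on $(0,1)$, with Lebesgue measure, the nonincreasing function
$$\zeta_q(u):=Q(u)\mathbb 1_{u<q}-Q(1-u)\mathbb 1_{u\ge q},\qquad m(q):=\mathbb E[\zeta_q]=\int_{1-q}^qQ(u)\,du.$$
Then $\zeta_{1/2}$ has the law of $\varepsilon A$, the function $\zeta_q$ is nondecreasing in $q$, and $|\zeta_q|\le|\zeta_{1/2}|$. The function $m$ is nondecreasing and absolutely continuous, with $m(1/2)=0$ and $m(1)=\mathbb E[\xi]\le\mathbb E[A]$.

By (4.1) and (1.5), $\int_0^uQ_{\pm Y}\le\int_0^uQ$ for all $u$. In particular, $\mathbb E[Y]=m(q_0)$ for some $q_0\in[1/2,1]$. For $u\le q_0$, we have $\int_0^uQ_Y\le\int_0^u\zeta_{q_0}$. For $u>q_0$,
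$$\int_0^uQ_Y=m(q_0)+\int_0^{1-u}Q_{-Y}\le m(q_0)+\int_0^{1-u}Q=\int_0^u\zeta_{q_0}.$$
Thus $Y\preceq\zeta_{q_0}$. Fix $y$ and set
$$g(q):=\mathbb E[\Phi(y-m(q)+\zeta_q)].$$
The left-hand side of (4.2) is at most $g(q_0)$, while $g(1/2)=\mathbb E[(y+\varepsilon A+N)_+]$.

*Step 3: the derivative.* As in [6, Lemma 4.6], we differentiate in $q$. Since $\Phi$ is $1$-Lipschitz, $|g(q)-g(q')|\le2|m(q)-m(q')|$, so $g$ is absolutely continuous. Let $q\in(1/2,1)$ be such that $Q$ is continuous at $q$ and at $1-q$. Write
$$a:=Q(1-q)\ \ge\ b:=Q(q),\qquad z:=y-m(q).$$
Then $m'(q)=a+b$ and
$$g'(q)=\Phi(z+b)-\Phi(z-a)-(a+b)\,\mathbb E[G(z+\zeta_q)].$$
As $G$ is nondecreasing, its average over $[z-a,z+b]$ is at most its average over $[z-b,z+b]$, the latter being understood as $G(z)$ if $b=0$. Therefore
$$g'(q)\le m'(q)D(q),\qquad D(q):=\int_0^1G_z(rb)\,dr-\mathbb E[G(z+\zeta_q)]. \tag{7.3}$$
Suppose that $z\le0$. Since $\zeta_q\ge\zeta_{1/2}$ and $A\ge b$, (7.2) gives
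$$\mathbb E[G(z+\zeta_q)]\ge\mathbb E[G_z(A)]\ge G_z(b)\ge\int_0^1G_z(rb)\,dr.$$
So $D(q)\le0$ whenever $m(q)\ge y$. This proves (4.2) for $y\le0$.

*Step 4: the case $y>0$.* Put
$$\mu:=\mathbb E[A],\qquad s^2:=\mathbb E[\min(A,1/h)^2],\qquad\Lambda:=\mathbb E[\omega(hA)].$$
For all real $z$ and $x$,
$$G(z+x)\ge G(z)+f(z)x-\tfrac12|f'(z)|\min(|x|,1/h)^2-\omega(h|x|). \tag{7.4}$$
For $|x|\le1/h$, this follows from Taylor's formula, whose remainder is at most $h^3|x|^3/3$. For $|x|>1/h$, it follows from $|G(z+x)-G(z)-f(z)x|\le h|x|$.

Suppose that $m(q)<y$, so that $0<z\le y$. By (7.2), the integral in (7.3) is at most $G(z)$. Moreover, $f(z)\ge f(y)$ and $|f'(z)|\le|f'(y)|+2h^3m(q)$. Taking $x=\zeta_q$ in (7.4) and using $|\zeta_q|\le|\zeta_{1/2}|$, we get
$$D(q)\le-f(y)m(q)+\tfrac12s^2|f'(y)|+h^3s^2m(q)+\Lambda.$$
Let $x_0:=\min(m(q_0),y)\le\mu$. Integrating (7.3) with the change of variable $x=m(q)$ yields
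$$g(q_0)-g(1/2)\le-\tfrac12f(y)x_0^2+\tfrac12s^2|f'(y)|x_0+\tfrac12h^3s^2\mu^2+\mu\Lambda.$$
By (7.1), the first two terms add up to at most $\frac12h^3s^4$. The Cauchy–Schwarz inequality gives
$$h^3s^4\le\mu\,\mathbb E[\min(hA,1)^3]\le\mu\Lambda.$$
Since nondecreasing functions of $A$ are positively correlated,
$$h^3s^2\mu=\mathbb E[hA]\,\mathbb E[\min(hA,1)^2]\le\Lambda.$$
Hence $g(q_0)-g(1/2)\le2\mu\Lambda$, which is (4.2).

*Step 5: from the error to a shift.* By convexity of $\Phi$,
$$\mathbb E[\Phi(y+\varepsilon A+\delta(A))]\ge\mathbb E[\Phi(y+\varepsilon A)]+\mathbb E[\delta(A)G_y(A)].$$
The last term is nonnegative. For $y>0$ it is at least $2\mu\Lambda$, because $G_y\ge G_0=1/2$. Together with (4.2), this proves (4.3). $\square$

**Proof of Lemma 4.3.** Condition on $\Theta_{j-1}=\theta$ and write $a=a_j$. If $\theta>a$, the conditional means of $1/\Theta_j$, $\Theta_j$ and $\Theta_j^2$ are respectively
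$$1/\theta,\qquad\theta+a^2/\theta,\qquad\theta^2+3a^2.$$
If $\theta\le a$, then $\Theta_j=\theta+a$, and
$$\frac1{\Theta_j}\le\frac1{2\theta}\le\frac1\theta-\frac1{2c},\qquad\Theta_j\ge\theta+\frac{a^2}{\Theta_j},\qquad\Theta_j^2\le\theta^2+3a^2.$$
Setting $e_j:=\mathbb E[1/\Theta_j]$, we deduce that
$$e_j\le e_{j-1}-\frac{p_j}{2c},\qquad\mathbb E[\Theta_j]\ge\mathbb E[\Theta_{j-1}]+a_j^2e_j,\qquad\mathbb E[\Theta_j^2]\le16c^2+3v_j.$$
The first relation shows that $(e_j)$ is nonincreasing and that $\sum_jp_j\le2ce_0=1/2$. The other two then give
$$v_je_j\le\sum_{i\le j}a_i^2e_i\le\sqrt{16c^2+3v_j}-4c\le\frac{3v_j}{\sqrt{16c^2+3v_j}}.$$
This proves (4.5), the case $v_j=0$ being immediate.

We turn to (4.6). If $\theta>a$, the density of $\theta V+a\varepsilon$ is
$$\frac1{4\theta}\big(\mathbb 1_{|x|<\theta+a}+\mathbb 1_{|x|<\theta-a}\big),$$
which is also the conditional density of $\Theta_jV$.

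If $\theta\le a$, then $|\theta V+a\varepsilon|$ and $|(\theta+a)V|$ are distributed as $R:=a-\theta+2\theta U$ and $R':=(a+\theta)U$. These satisfy $R'\le R\le2c$ and $\mathbb E[R-R']\le c/2$. Every symmetric integrable $X$ satisfies
$$\mathbb E[(y+X)_+]=\tfrac12\big(y+\mathbb E[\max(|y|,|X|)]\big).$$
Combining the two cases, we obtain
$$0\le\mathbb E[(y+\Theta_{j-1}V+a_j\varepsilon)_+]-\mathbb E[(y+\Theta_jV)_+]\le\frac{c\,p_j}4\,\mathbb 1_{|y|<2c}. \tag{7.5}$$
The left inequality is the first half of (4.6).

The density of $\Theta_jV$ is at most $e_j/2\le1/(8c)$. So, for $y>-2c$, the slope of $y\mapsto\mathbb E[(y+\Theta_jV)_+]$ is at least $\mathbb P(\Theta_jV>2c)\ge1/4$. Replacing $y$ by $y+cp_j$ therefore absorbs the right-hand side of (7.5). This gives the second half of (4.6). $\square$

### 7.2. Proofs of Section 2

**Proof of Theorem 2.1.** *Step 1: the martingale.* Let $Z'$ be the copy of $Z$ computed from an independent sample. Exchanging the variables one at a time and using (1.2), we get $\mathbb E[|Z-Z'|]\le2\sum_k\mathbb E[T_k+W_k]<\infty$. By Fubini's theorem $Z$ is integrable, and hence so is each $Z^{(k)}$.

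Let $\mathbb E_k$ be the conditional expectation given $X_1,\dots,X_k$, and set
$$M_k:=\mathbb E_k[Z]-\mathbb E[Z],\qquad Y_k:=\mathbb E_k[Z-Z^{(k)}].$$
Since $\mathbb E_k[Z^{(k)}]=\mathbb E_{k-1}[Z^{(k)}]$,
$$M_k-M_{k-1}=Y_k-\mathbb E_{k-1}[Y_k]. \tag{7.6}$$
By (1.1) and (1.2), $\mathbb E_{k-1}[Y_k]\ge0$ and $-T_k\le Y_k\le W_k$. As $T_k$ and $W_k$ are independent of $X_1,\dots,X_{k-1}$, the conditional law of $Y_k$ given these variables almost surely satisfies (4.1) with $\xi=\xi_k$.

*Step 2: the smoothing variables.* The function $\gamma$ is nonincreasing and right-continuous, equals $1$ at $0$, and vanishes at infinity. So it is the tail function of a positive random variable $L$. Moreover, $0<c<\infty$ and $\gamma(c)\le1/2$. Put $B_k:=A_k\mathbb 1_{A_k\le c}$. Then
$$\mathbb E[B_k^2]\ge\mathbb E[B_k]^2\ge\mathbb E[A_k]^2/4. \tag{7.7}$$

Start with three empty lists. For $k=n,n-1,\dots,1$ in turn, append $B_k$ to the list with the smallest sum of squares, taking the first such list in case of a tie. By induction, the three sums of squares never differ by more than $c^2$.

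Fix $0\le k\le n$ and consider the lists once $B_n,\dots,B_{k+1}$ have been placed. They depend only on $A_{k+1},\dots,A_n$. Given these variables, run three independent chains (4.4), one along each list. Let $N_k$ be the variable of Definition 4.1 built from their terminal values. The randomness used for these chains and for the uniform variables is independent of everything else. Set
$$w_k:=\sum_{j>k}B_j^2,\qquad h_k:=\frac3{2\sqrt{c^2+w_k}}.$$
Each list has a sum of squares at least $(w_k-2c^2)/3$. By (4.5), $N_k$ belongs to $\mathcal N(h_k)$ conditionally on $A_{k+1},\dots,A_n$. Note also that $N_n$ is centered and $|N_n|\le12c$.

Passing from $N_k$ to $N_{k-1}$ amounts to one more step of one chain. Hence (4.6) gives, conditionally on $A_k,\dots,A_n$,
$$N_{k-1}\preceq N_k+\varepsilon_kB_k\preceq N_{k-1}+d_k, \tag{7.8}$$
where $d_k\ge0$ is a function of $A_k,\dots,A_n$. Applying (4.5) to each of the three complete lists, we have
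$$\sum_{k=1}^nd_k\le3c/2. \tag{7.9}$$

*Step 3: the shifts.* Define the nondecreasing function $\Psi(h):=h\,\mathbb E[\min(1,h^2L^2)]$. By the definition of $\gamma$, the size-biased law of $A_k$ is stochastically dominated by the law of $L$. Therefore
$$\mathbb E[\omega(hA_k)]=h\,\mathbb E[A_k\min(1,h^2A_k^2)]\le\mathbb E[A_k]\,\Psi(h)\quad\text{for all }h>0. \tag{7.10}$$
Put $\delta_k:=16\,\Psi(h_k)B_k^2$. For fixed $A_{k+1},\dots,A_n$, this is a bounded function of $A_k$. By (7.7) and (7.10), it satisfies the condition of Lemma 4.2 with $h=h_k$.

Because $\delta_k$ is proportional to $B_k^2$, the sum of these shifts has a deterministic bound. Indeed, $w_{k-1}-w_k=B_k^2\le c^2$, so $h_k\le3/(2\sqrt x)$ for $w_k<x\le w_{k-1}$. Consequently,
$$\sum_{k=1}^n\delta_k\le16\int_0^{nc^2}\Psi\Big(\frac3{2\sqrt x}\Big)dx=16\,\mathbb E\bigg[\int_0^{nc^2}\frac3{2\sqrt x}\min\Big(1,\frac{9L^2}{4x}\Big)dx\bigg].$$
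The inner integral is at most $3c\sqrt n$. It is also at most the integral over $(0,\infty)$, which equals $9L$. With $I:=\int_0^{c\sqrt n}\gamma(t)\,dt=\mathbb E[\min(L,c\sqrt n)]$, we obtain
$$\sum_{k=1}^n\delta_k\le144\,I. \tag{7.11}$$

*Step 4: the induction.* Define
$$R_k:=N_k+\sum_{j>k}\big(\varepsilon_j(A_j-B_j)+\delta_j+d_j\big),\qquad\Phi_k(y):=\mathbb E[(y+R_k)_+].$$
The variable $R_k$ is independent of $(\varepsilon_k,A_k)$. Given $A_{k+1},\dots,A_n$, the variables $N_k$ and $R_k-N_k$ are independent.

Let $Y$ satisfy (4.1) with $\xi=\xi_k$ and be independent of these variables. Apply (4.3) conditionally on $A_{k+1},\dots,A_n$, and then the second half of (7.8) conditionally on $A_k,\dots,A_n$. After integration,
$$Y-\mathbb E[Y]+R_k\preceq\varepsilon_kA_k+\delta_k+R_k\preceq R_{k-1}.$$
In other words, $\mathbb E[\Phi_k(y+Y-\mathbb E[Y])]\le\Phi_{k-1}(y)$ for every $y$. By Step 1 and (7.6), for every real $t$,
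$$\mathbb E_{k-1}[\Phi_k(M_k-t)]\le\Phi_{k-1}(M_{k-1}-t).$$
Jensen's inequality gives $\Phi_n(y)\ge y_+$. Hence $\mathbb E[(M_n-t)_+]\le\Phi_0(-t)$, that is, $Z-\mathbb E[Z]\preceq R_0$.

Finally, condition on $A_1,\dots,A_n$ and iterate the first half of (7.8). This gives $N_0\preceq N_n+\sum_k\varepsilon_kB_k$, and the latter sum involves only the signs $\varepsilon_k$ with $A_k\le c$. Add the conditionally independent sum $\sum_k\varepsilon_k(A_k-B_k)$, and use (7.9), (7.11) and $N_n\le12c$. We obtain
$$R_0\preceq S+\tfrac{27}2\,c+144\,I.$$
Since $\gamma>1/2$ on $[0,c)$, we have $c\le2I$. Thus $Z-\mathbb E[Z]\preceq S+171\,I$, which is (2.1). $\square$

**Proof of Corollary 2.2.** We use that $\mathbb E[A_k]\ge\mathbb E[\xi_k]$ and $\mathbb E[A_k^p]\le2\,\mathbb E[\xi_k^p]$.

In case (i), $\gamma$ vanishes on $[b,\infty)$. In case (ii), the maximum defining $\gamma$ is attained, for every $t$, at an index $k$ for which $a_k$ is largest. For this index, $\int_0^\infty\gamma(t)\,dt=\mathbb E[A_k^2]/\mathbb E[A_k]$, and the bound follows.

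In case (iii), Markov's inequality gives $\gamma(t)\le\min(1,2(\rho/t)^{p-1})$. So $c\le4^{1/(p-1)}\rho$, and it remains to integrate. In case (iv), $\gamma$ and $c$ do not depend on $n$, and $\gamma$ vanishes at infinity. $\square$

**Proof of Proposition 2.3.** (i) Take $E=\mathbb R$, $X_k=\varepsilon_kA_k$ and $F(x)=\sum_kx_k$. The variables $W_k=(X_k)_+$ and $T_k=(-X_k)_+$ are distributed as $Q_{\xi_k}(U)\mathbb 1_{U<1/2}$, so they satisfy (1.3).

(ii) The order $\preceq_1$ implies $\preceq_\alpha$ for $\alpha\ge1$, so the upper bound follows from Corollary 2.2(i).

For the lower bound, let $q\in[1/2,1)$. Take $X_k=\varepsilon_k$ for $k<n$, and let $X_n$ equal $1$ with probability $q$ and $-q/(1-q)$ otherwise. Put
$$F(x)=x_1+\dots+x_{n-1}+\max(x_n,-1).$$
Then (1.2) holds with $T_k=W_k=1$. Moreover, $Z-\mathbb E[Z]=S'+\Delta$, where $S':=\sum_{k<n}\varepsilon_k$ and $\Delta$ equals $2-2q$ with probability $q$ and $-2q$ otherwise. For $q=1/2$, this has the law of $S$. Now
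$$\mathbb E[(S'+\Delta-(n-2))_+^\alpha]=2^{1-n}q(3-2q)^\alpha.$$
The derivative of the right-hand side at $q=1/2$ is $2^{\alpha-n}(2-\alpha)>0$. Fix $q$ slightly above $1/2$. The comparison then fails for $s=0$ and, by continuity, for all sufficiently small $s$.

(iii) In the same example, take $q=3/4$, $n=3l$ and $t=l$. Then $S'-t$ is an odd integer. For odd $x$, the difference $\mathbb E[(x+\Delta)_+]-\mathbb E[(x+\varepsilon)_+]$ equals $1/8$ if $x=1$ and vanishes otherwise. Hence
$$\mathbb E[(Z-\mathbb E[Z]-t)_+]-\mathbb E[(S-t)_+]=\tfrac18\,\mathbb P(S'=t+1)=\tfrac1{12}\,\mathbb P(S=t),$$
where we used $\binom{n-1}{2l}=\frac13\binom n{2l}$.

For $j\ge2l$, we have $\binom n{j+1}\le\frac12\binom nj$, so $\mathbb P(S\ge t)\le2\,\mathbb P(S=t)$. Thus, for $0\le s\le1$,
$$\mathbb E[(S+s-t)_+]-\mathbb E[(S-t)_+]=s\,\mathbb P(S\ge t)\le2s\,\mathbb P(S=t).$$
The comparison therefore requires $s\ge1/24$.

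(iv) Take $F=0$, and let $g$ be a standard Gaussian variable. As $K\to\infty$,
$$\mathbb E[(1+g/K)_+^\alpha]=1-\frac{\alpha(1-\alpha)}{2K^2}+o(K^{-2}).$$
So there are $K,\eta>0$ such that $\mathbb E[(g+\eta+K)_+^\alpha]<K^\alpha$. By the central limit theorem and uniform integrability, the same inequality holds for large $n$ with $S/\sqrt n$ in place of $g$. The relation $0\preceq_\alpha S+\eta\sqrt n$ then fails at $t=-K\sqrt n$, whence $s_n(\alpha)\ge\eta\sqrt n$. $\square$
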